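# Active monotonic regression on any partial order

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can a monotonic function be measured in $m$ noisy trials, if each trial may be placed in light of the earlier ones? We determine the mean squared error up to a universal constant, on every finite partial order and under every weighting of its points. The answer is an entropy formula. The problem is as hard as the hardest band between two monotonic functions, when one bit of description costs $w^{-2}$ trials wherever the band has width $w$. A single procedure attains a local version of this formula at every function. It also matches the oracle allocation, taken in the worst case over a neighborhood comparable to its own error. These results hold for all systems of difference constraints. For general convex constraints they fail: the oracle can be quadratically cheaper than any procedure.

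## 1 Introduction

Recall worsens with delay. It also worsens with the number of items held in mind, and improves with time spent studying them. An experiment that varies several such factors therefore measures a function that is monotonic on a partially ordered set of conditions. Because trials are scarce, one would like to know how many are needed when they are placed as well as possible.

The manuscript *Active monotonic regression* [1] poses this question for a vector of means $\mu$ in a convex set $K$. It defines an *oracle allocation*, the best placement of trials for an experimenter who already knows $\mu$, and asks whether adaptive sampling can do as well. Its argument for the $\ell_\infty$ error applies once $K$ looks like a cone around $\mu$, and allows the earlier rounds to cost as much as if there were no constraint. For the $\ell_2$ error, its original objective, it proposes an adaptive rule without a guarantee.

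The difficulty is that adaptive sampling involves search. Entropy counts the bits to be learned, but it does not count the trials spent finding where to learn them. In general, that search can dominate the cost.

Here, we show that under order constraints the search costs only a constant factor. This yields the minimax risk of active monotonic regression on every partial order, and a procedure that is locally optimal at every function (Theorem 1). No bound contains a logarithmic loss or an additive term that grows with the number of conditions. We also show that convexity of $K$ alone is not enough (Theorem 2), and we evaluate the risk explicitly for a single forgetting function (Theorem 3).

## 2 Earlier work on adaptive sampling

For fixed designs, entropy determines minimax rates in great generality [3, 20], including over all bounded convex sets in the Gaussian sequence model [15]. Rates for monotonic functions on grids are given in [12].

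For adaptive designs, sharp results concern particular classes. Adaptation improves the rate for piecewise constant functions but not for Hölder functions [4]. Function-specific bounds, tight up to logarithms, are known on an interval for noisy convex regression in $L_\infty$ [17] and for noiseless monotonic approximation in $L_p$ [9]. On a general partial order, Linial and Saks [14] identify an order ideal with a number of exact queries logarithmic in the number of ideals. Tao [18] bounds the cost of monotonic classification in terms of the order's width.

General theories leave larger gaps. Pure-exploration methods reach the oracle allocation as the error probability vanishes, with remainders that grow with the number of arms [7], and the cost of learning the allocation can be real [16]. Bounds based on the decision-estimation coefficient are tight only up to polynomial factors for convex models [6].

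Three earlier ideas enter below. Reducing a problem to its hardest box-shaped subproblem goes back to [8]. Localizing with a quadratic penalty follows [5]. Taking maxima of independent copies is suggested by Gilmer's use of unions of independent random sets [11].

## 3 Active regression under order constraints

### 3.1 Problem description

Fix positive weights $p_1,\dots,p_n$ that sum to one. For $B\subseteq[n]$ write $p(B)=\sum_{i\in B}p_i$ and $\|x\|_B^2=\sum_{i\in B}p_ix_i^2$, and let $\|x\|=\|x\|_{[n]}$. The unknown vector $\mu$ belongs to a known nonempty set

$$
K=\{\theta\in\mathbb R^n:\ \underline\theta_i\le\theta_i\le\overline\theta_i,\ \ \theta_i-\theta_j\le d_{ij}\ \text{ for all } i,j\}\subseteq[0,1]^n, \tag{1}
$$

where $d_{ij}\in\mathbb R\cup\{\infty\}$. Taking $d_{ij}\in\{0,\infty\}$ gives the monotonic functions on any partial order. Taking $d$ to be a metric gives the Lipschitz functions, and the two kinds of constraint can be combined.

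A measurement of $i$ returns an independent $\mathcal N(\mu_i,1)$ variable, or, in the Bernoulli model, an independent $\mathrm{Bernoulli}(\mu_i)$ variable. A *procedure with budget $m$* chooses at most $m$ measurements sequentially, possibly at random, and returns $\widehat\mu$. Its *risk* is $\mathbb E_\mu\|\widehat\mu-\mu\|^2$.

An oracle that knows the truth to be $\nu$ solves

$$
\begin{aligned}
\underset{\tau\in\mathbb R^n_+,\ \epsilon}{\text{minimize}}\quad&\epsilon\\
\text{subject to}\quad&\textstyle\sum_i\tau_i\le m,\qquad \|y-\nu\|\le\epsilon\quad\forall y\in K\cap(\nu+V(\tau)),
\end{aligned}\tag{2}
$$

where $V(\tau)=\{x:|x_i|\le\tau_i^{-1/2}\text{ for all }i\}$. Denote the infimum by $\epsilon^*_m(\nu)$. This is program (6) of [1] at a fixed budget, with coordinatewise confidence intervals. We omit their logarithmic factor, which favors the oracle.

### 3.2 Reduction to bands

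**Definition 1 (Bands)** *For $l\le u$ in $K$, the band $I=[l,u]$ is the set $\{\theta\in K:l\le\theta\le u\}$. Its width is $w=u-l$, and its layers are the nonempty sets among*

$$
B_k=\{i:2^{-k-1}<w_i\le2^{-k}\},\qquad k=0,1,\dots
$$

*Let $H_k(\epsilon)$ be the base-2 logarithm of the least number of closed $\|\cdot\|_{B_k}$-balls of radius $\epsilon>0$ that cover $I$. For real $m>0$, set*

$$
U_m(I)=\inf\Big\{\sum_k\epsilon_k^2:\ \sum_k4^kH_k(\epsilon_k)\le m\Big\}. \tag{3}
$$

Within the band, a trial in layer $k$ carries at most about $4^{-k}$ bits. So $U_m(I)$ is the error that would remain if no trial were wasted. To localize at $\mu$, let $D(I,\mu)^2=\|l-\mu\|^2+\|u-\mu\|^2$ and define

$$
\rho_m(\mu)^2=\sup_I\big\{U_m(I)-\kappa D(I,\mu)^2\big\}, \tag{4}
$$

where $\kappa\in(0,1/4)$ is a sufficiently small universal constant. Below, $c$ and $C$ are positive universal constants that may change from line to line.

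**Theorem 1** *The following hold for every $K$ of the form (1), all weights $p$, and every integer $m\ge1$.*

*(a) One procedure with budget $m$ has risk at most $C\rho_m(\mu)^2$ at every $\mu\in K$.*

*(b) For every $\mu\in K$, every procedure with budget $m$ has risk at least $c\rho_m(\mu)^2$ at some $\nu\in K$ with $\|\nu-\mu\|\le C\rho_m(\mu)$.*

*(c) For every $\mu\in K$, some $\nu\in K$ with $\|\nu-\mu\|\le C\rho_m(\mu)$ has $\epsilon^*_m(\nu)\ge c\rho_m(\mu)$.*

*(d) The minimax risk over $K$ lies between $c\sup_IU_m(I)$ and $C\sup_IU_m(I)$.*

*In the Bernoulli model, (b) assumes $K\subseteq[\frac14,\frac34]^n$, and (d) assumes either this or that $K$ contains the constant vector $\frac12$.*

Part (b) applies even to a procedure that is told $\mu$ and need only work near it. Parts (a) and (c) give the comparison with the oracle. In particular, the minimax risk is at most $C\sup_\nu\epsilon_m^*(\nu)^2$.

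## 4 Estimation and the placement of trials

### 4.1 Operations on bands

The set $K$ is compact, convex, and closed under coordinatewise maxima and minima. Hence the clipped vector $[\theta]_I=\max\{l,\min\{\theta,u\}\}$ lies in $I$ for every $\theta\in K$.

**Lemma 1** *Let $I'=[\frac{l+\mu}2,\frac{u+\mu}2]$ be the band $I$ halved toward $\mu\in K$. Then $D(I',\mu)=D(I,\mu)/2$ and $U_{4m}(I')\ge U_m(I)/4$. Consequently,*

$$
\rho_{m/R}(\mu)^2\le4R\,\rho_m(\mu)^2\qquad\text{for all }R\ge1. \tag{5}
$$

*If $K$ has more than one point, then $\rho_m$ is continuous and strictly positive on $K$.*

**Proof** Layer $k$ of $I$ is layer $k+1$ of $I'$, and $I'\supseteq(I+\mu)/2$. Doubling radii that are feasible in (3) for $(I',4m)$ therefore gives radii that are feasible for $(I,m)$. This proves the first claim and gives $\rho_{m/4}^2\le4\rho_m^2$. Since $\rho_m$ is non-increasing in $m$, (5) follows.

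The functions of $\mu$ in (4) are uniformly Lipschitz, so $\rho_m$ is continuous. For positivity, take $\nu\ne\mu$ in $K$ so close to $\mu$ that every layer of $I=[\min(\mu,\nu),\max(\mu,\nu)]$ has $4^k>m$. A positive value of $H_k$ is at least 1, so each layer must be covered by a single ball. Thus $U_m(I)\ge\|w\|^2/4$, while $D(I,\mu)^2=\|w\|^2$. ■

We assume from now on that $K$ has more than one point. The next lemma shows that well-separated layers can be varied independently.

**Lemma 2** *Let $I=[l,u]$ and $z=(l+u)/2$. For each layer $k$ and each $\theta\in I$ there is a vector $x^k(\theta)$ with the following properties.*

1. *It equals $(\theta-l)/4$ on $B_k$.*
2. *It satisfies $0\le x^k(\theta)\le w/4$ and vanishes outside $R_k=\{i:2^{-k-2}<w_i<2^{-k+1}\}$.*
3. *If $k$ ranges over layers in one residue class modulo 3, then $z+\sum_kx^k(\theta^k)\in I$ for all choices of $\theta^k\in I$.*

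**Proof** Let $Z=\{x:x_i-x_j\le d_{ij}-z_i+z_j\text{ for all }i,j\}$. This set is convex and is closed under maxima, minima, and the addition of constants. It contains $0$, $\pm w/2$, and $\theta-z$. It therefore contains $(\theta-l)/4=\frac14(\theta-z)+\frac14\cdot\frac w2$. With $t=2^{-k}$, it also contains

$$
\psi=\max\Big\{0,\min\Big\{\frac w2-\frac t8,\ t-\frac w2\Big\}\Big\}\qquad\text{and}\qquad x^k(\theta)=\min\Big\{\frac{\theta-l}4,\ \psi\Big\}.
$$

The vector $\psi$ vanishes outside $R_k$ and is at least $w/4$ on $B_k$, which gives the first two properties.

Within a residue class the sets $R_k$ are disjoint. The sum of the $x^k(\theta^k)$ is then their maximum, so it lies in $Z$. Adding $z$ gives a vector between $l$ and $u$ that satisfies every difference constraint. ■

### 4.2 Oracle allocation

One family of alternatives gives the lower bounds for both the oracle and adaptive procedures.

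**Lemma 3** *Let $I$ be a band with $U:=U_{1024m}(I)>0$.*

1. *Every procedure with budget $m$ has risk at least $cU$ at some point of $I$. In the Bernoulli model we assume here that $I\subseteq[\frac14,\frac34]^n$.*
2. *Some $\nu\in I$ has $\epsilon_m^*(\nu)\ge cU/\|w\|$.*

**Proof** Put $\lambda=U/(1024m)$. For each layer, let $r_k$ be the largest integer power of 2 satisfying $\lambda4^kH_k(r_k)\ge r_k^2$. It exists because $H_k\ge1$ at small radii and $H_k=0$ at large ones. We have $\sum_kr_k^2\ge U/4$. Otherwise the radii $2r_k$ would have squared sum below $U$ and cost at most $\sum_k4r_k^2/\lambda<1024m$, contradicting (3).

Keep only the layers in one residue class modulo 3, chosen so that $\sum_kr_k^2\ge U/12$. Let $\mathcal P_k\subseteq I$ be a maximal set whose pairwise $\|\cdot\|_{B_k}$-distances exceed $r_k$. It is a cover, so $b_k=\log_2|\mathcal P_k|$ satisfies $b_k\ge1$ and $\lambda4^kb_k\ge r_k^2$. Draw $\theta^k$ independently and uniformly from $\mathcal P_k$, and set

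$$
\Theta=z+\sum_kx^k(\theta^k)\in I.
$$

Given numbers $T_k\ge0$ with $\sum_kT_k\le m$, call layer $k$ *starved* if $T_k<4^kb_k/12$. The remaining layers contribute at most $12\lambda m\le U/24$ to $\sum_kr_k^2$, so

$$
\sum_{k\text{ starved}}r_k^2\ge U/24. \tag{6}
$$

*Part 1.* Let $T_k$ be the expected number of measurements in $R_k$ when the truth is $\Theta$. In both models, the KL divergence between means $\alpha$ and $\beta$ is at most $6(\alpha-\beta)^2$. The entries of $x^k$ are at most $2^{-k-1}$. Compare the law of the transcript under $\Theta$ with its law under $\Theta-x^k(\theta^k)$, which does not involve $\theta^k$. By the chain rule, the mutual information between $\theta^k$ and the transcript, given the other $\theta^j$, is at most $\frac32 4^{-k}T_k$. For a starved layer this is less than $b_k/8$.

For $N\ge2$, the binary divergence satisfies $\mathrm{kl}(\frac34,\frac1N)\ge\frac18\log_2N$. By Fano's inequality, every guess of $\theta^k$ is therefore wrong with probability at least $1/4$. The possible restrictions of $\Theta$ to $B_k$ are more than $r_k/4$ apart, so

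$$
\mathbb E\|\widehat\mu-\Theta\|_{B_k}^2\ge\tfrac14(r_k/8)^2.
$$

Now sum over the starved layers and use (6).

*Part 2.* Let $\nu=\mathbb E\Theta$. Fix $\tau$ with $\sum_i\tau_i\le m$, and put $T_k=\sum_{i\in R_k}\tau_i$. For $\theta\in K$, the set $K\cap(\theta+V(\tau))$ is compact and closed under maxima and minima. It thus has a greatest and a least element, and we let $W(\theta)$ be their difference. Since $K$ and $V(\tau)$ are convex, each $W_i$ is concave, and so $W(\nu)\ge\mathbb EW(\Theta)$.

For $i\in R_k$, split $[0,2^{-k-1}]$ into $\max\{1,\lceil2^{-k-1}\sqrt{\tau_i}\rceil\}$ intervals of length at most $\tau_i^{-1/2}$. Sort the members of $\mathcal P_k$ into cells according to the intervals that contain the coordinates of $x^k$. Since $\log_2\lceil s\rceil\le s^2$ for $s>0$, the base-2 logarithm of the number of cells is at most $4^{-k-1}T_k$.

A starved layer thus has at most $|\mathcal P_k|^{1/48}$ cells, and hence at most $|\mathcal P_k|/2$. With probability at least $1/2$, the draw $\theta^k$ shares its cell with some $\widetilde\theta\ne\theta^k$. Substituting $\widetilde\theta$ for $\theta^k$ in $\Theta$ gives a point of $K\cap(\Theta+V(\tau))$. Because $w\ge|\theta^k-\widetilde\theta|$,

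$$
\sum_{i\in B_k}p_iw_iW_i(\Theta)\ge\tfrac14\|\theta^k-\widetilde\theta\|_{B_k}^2\ge r_k^2/4.
$$

By (6) and Cauchy–Schwarz, $\|w\|\,\|W(\nu)\|\ge U/192$. Any $\epsilon$ that is feasible with $\tau$ in (2) is at least $\|W(\nu)\|/2$. ■

**Proof of Theorem 1(b), (c), and the lower bound in (d)** Write $\rho=\rho_m(\mu)$, and choose $I$ with $U_m(I)\ge\rho^2/2+\kappa D(I,\mu)^2$. Let $j\ge5$ be the least integer with $4^{-j}U_m(I)\le\rho^2$, and halve $I$ toward $\mu$ a total of $j$ times. By Lemma 1, the resulting band $I'$ satisfies

$$
U_{1024m}(I')\ge4^{-j}U_m(I)\ge\rho^2/2048,\qquad D(I',\mu)^2\le\rho^2/\kappa.
$$

Every point of $I'$ is within $D(I',\mu)$ of $\mu$, and the width of $I'$ has norm at most $2D(I',\mu)$. Lemma 3 now gives (b) and (c).

For (d), halve an arbitrary band five times toward a point of $K$, using the constant $\frac12$ if it belongs to $K$. Then apply Lemmas 1 and 3. ■

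### 4.3 Adaptive allocation

We first treat a known prior, and remove the prior at the end. The aim is to reduce the posterior variance by a constant factor in each round.

The obstacle is variance caused by rare, large deviations, which random sampling might be expected to miss. If a deviation has probability $\alpha$, however, it is common in the maximum of about $1/\alpha$ independent draws from the prior. That maximum is again in $K$, so it can be learned. We will deduce that the same trials also resolve the rare deviation.

#### 4.3.1 Learning a maximum

A *design* is a random list of measurements, drawn before any of its outcomes is seen.

**Lemma 4** *Fix a band $I$, a real $m>0$, an integer $N\ge1$, and $\eta\in(0,1)$. There is a design with at most $6\eta^{-3}m\log(2N)$ measurements and the following property. Suppose it is drawn once and run, with independent noise, on each of any $\theta^1,\dots,\theta^N\in K$. Then $F=\max_j[\theta^j]_I$ has an estimator with*

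$$
\mathbb E\|\widehat F-F\|^2\le2U_m(I)+C\eta\|w\|^2.
$$

*The same holds with the minimum in place of the maximum.*

**Proof** We have $F\in I$, and $F_i$ is known wherever $w_i=0$. Assume $w\ne0$, and choose radii feasible in (3) with $\sum_k\epsilon_k^2\le U_m(I)+\eta\|w\|^2$.

Consider one layer $B=B_k$, and write $t=2^{-k}$ and $h=H_k(\epsilon_k)$. Let $\mathcal G$ consist of the $2^h$ centers of a cover, clipped to lie between $l$ and $u$. If $h=0$, output the single center on $B$.

Otherwise $h\ge1$. Draw $s=\lceil h/\eta^2\rceil$ points independently from $p$ conditioned on $B$, and measure each draw $r=\lceil4^k\log(2N)/\eta\rceil$ times. This takes at most $6\eta^{-3}4^kh\log(2N)$ measurements, and summing over layers gives the stated total.

At a drawn point $i$, let $Y$ be the largest of the $N$ sample means, clipped to $[l_i,u_i]$. The sub-Gaussian maximal inequality gives

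$$
\mathbb E(Y-F_i)^2\le C\log(2N)/r\le C\eta t^2.
$$

Let $|\cdot|_s$ denote the root mean square over the $s$ draws. Output the $\widehat g\in\mathcal G$ that minimizes $|g-Y|_s$. If $g^*\in\mathcal G$ is a center within $\epsilon_k$ of $F$, then $|\widehat g-F|_s\le|g^*-F|_s+2|Y-F|_s$. Hence

$$
\mathbb E|\widehat g-F|_s^2\le2\epsilon_k^2/p(B)+C\eta t^2.
$$

Each $(g_i-F_i)^2$ lies in $[0,t^2]$, so Hoeffding's maximal inequality gives

$$
\mathbb E\max_{g\in\mathcal G}\Big(\frac{\|g-F\|_B^2}{p(B)}-|g-F|_s^2\Big)\le t^2\sqrt{h/s}\le\eta t^2.
$$

Add the last two displays, multiply by $p(B)$, and use $t^2p(B)\le4\|w\|_B^2$. Summing over layers completes the proof. ■

#### 4.3.2 Rare deviations

Let $\theta$ be drawn from a finitely supported prior on $K$, and run an independently drawn design on it. Let $\theta'$ be a fresh draw from the resulting posterior. Given the design, both $\theta$ and $\theta'$ are distributed according to the prior.

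**Lemma 5** *Let $\alpha\in(0,\frac12]$. Suppose that $\mathbb P(\theta_i>l_i)\le\alpha$ for all $i$, or that $\mathbb P(\theta_i<u_i)\le\alpha$ for all $i$. If the design contains that of Lemma 4 with $N=\lceil1/(4\alpha)\rceil$, then*

$$
\mathbb E\big\|[\theta]_I-[\theta']_I\big\|^2\le C\alpha\big(U_m(I)+\eta\|w\|^2\big).
$$

**Proof** We treat the first case; the second uses minima. Given the entire design, form $N$ independent copies of the triple consisting of $\theta$, its data, and $\theta'$. Let $F=\max_j[\theta^j]_I$ and $F'=\max_j[\theta'^j]_I$.

Given the design and all the data, $F$ and $F'$ are independent and identically distributed. The conditional mean minimizes squared error, so

$$
\mathbb E\|F-F'\|^2\le2\,\mathbb E\|\widehat F-F\|^2. \tag{7}
$$

Call copy $j$ *quiet at $i$* if $\theta^j_i\le l_i$ and $\theta'^j_i\le l_i$. Writing $\Delta^j=[\theta^j]_I-[\theta'^j]_I$, we have

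$$
(F_i-F_i')^2\ge\sum_j(\Delta_i^j)^2\,\mathbf 1\{\text{all copies other than }j\text{ are quiet at }i\}.
$$

Indeed, at most one term is nonzero, and a nonzero term equals the left side.

Given the design, the $j$th indicator is independent of $\Delta^j$ and has mean at least $1-2\alpha(N-1)\ge\frac12$. Therefore

$$
\mathbb E\|F-F'\|^2\ge\frac N2\,\mathbb E\|\Delta^1\|^2\ge\frac1{8\alpha}\,\mathbb E\|\Delta^1\|^2.
$$

Combine this with (7) and Lemma 4. ■

The copies appear only in the analysis. The procedure measures the one unknown vector.

#### 4.3.3 One round

**Lemma 6** *For every finitely supported prior on $K$ and every real $m>0$, there is a design with at most $Cm$ measurements such that*

$$
v'\le v/8+C\,\mathbb E\rho_m(\theta)^2,
$$

*where $v=\mathbb E\|\theta-\mathbb E\theta\|^2$ and $v'$ is the mean squared error of the posterior mean.*

**Proof** For $s\in(0,1)$, let $q_i(s)=\min\{y:\mathbb P(\theta_i\le y)\ge s\}$. An almost sure inequality $\theta_i\le\theta_j+d_{ij}$ passes to quantiles, so $q(s)\in K$. For $a=1,2,\dots$ define the bands

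$$
I_a=[q(1-2^{-a}),\,q(1-2^{-a-1})],\qquad I_{-a}=[q(2^{-a-1}),\,q(2^{-a})].
$$

For $a\ne0$, let $w^a$ be the width of $I_a$, let $\alpha_a=2^{-|a|}$, and let $\Delta^a=[\theta]_{I_a}-[\theta']_{I_a}$. Only finitely many widths are nonzero. In each coordinate the bands tile the range of the prior, so $\theta-\theta'=\sum_a\Delta^a$.

*The size of the bands.* Let $g=q(\frac12)$. A median is within one standard deviation of the mean, so

$$
\int_0^1\|q(s)-g\|^2\,ds=\mathbb E\|\theta-g\|^2\le2v.
$$

The integrand is non-decreasing as $s$ moves away from $\frac12$. Comparing the integral with its dyadic lower sum gives $\sum_a\alpha_aD(I_a,g)^2\le Cv$. Since $\sum_a\alpha_a=2$, it follows that

$$
\sum_a\alpha_a\|w^a\|^2\le Cv,\qquad\sum_a\alpha_a\,\mathbb ED(I_a,\theta)^2\le Cv. \tag{8}
$$

*The design.* Combine the designs of Lemma 4 for the bands $I_a$, with budgets $m_a=2^{-|a|/2}m$ and with $N=\lceil1/(4\alpha_a)\rceil$. The number of measurements is at most

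$$
C\eta^{-3}m\sum_a|a|2^{-|a|/2}\le C\eta^{-3}m.
$$

By (4) and (5), every $\theta\in K$ satisfies

$$
U_{m_a}(I_a)\le4\cdot2^{|a|/2}\rho_m(\theta)^2+\kappa D(I_a,\theta)^2.
$$

Lemma 5 applies to $I_a$ with $\alpha=\alpha_a$. Averaging the last display over the prior and using (8), we obtain

$$
A:=\sum_a\mathbb E\|\Delta^a\|^2\le C\,\mathbb E\rho_m(\theta)^2+C(\kappa+\eta)v. \tag{9}
$$

*Recombining the bands.* Let $G_i$ be the largest $a\ge1$ for which $\theta_i$ or $\theta_i'$ lies outside $[q_i(2^{-a}),q_i(1-2^{-a})]$, and let $G_i=0$ if there is none. Then $\mathbb P(G_i\ge a)\le4\cdot2^{-a}$, and $\Delta_i^a=0$ unless $|a|\le G_i$. Put

$$
M_i^a=2^{(G_i-|a|)/4}\,\mathbf 1\{G_i\ge|a|\}.
$$

The tail bound gives $\mathbb E(M_i^a)^2\le C\alpha_a$. Since $\sum_{1\le|a|\le G_i}1/M_i^a\le C$, Cauchy–Schwarz gives

$$
(\theta_i-\theta_i')^2\le C\sum_a(\Delta_i^a)^2M_i^a\le C\sum_a|\Delta_i^a|\,w_i^aM_i^a.
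$$

Multiply by $p_i$, sum over $i$, and take expectations. A second application of Cauchy–Schwarz, followed by (8), yields

$$
2v'=\mathbb E\|\theta-\theta'\|^2\le C\sqrt A\,\Big(\sum_a\alpha_a\|w^a\|^2\Big)^{1/2}\le C\sqrt{Av}.
$$

Thus $v'\le v/16+CA$. The constants here and in (9) do not depend on $\kappa$ or $\eta$. Taking both to be small universal constants proves the lemma. ■

#### 4.3.4 Removing the prior

**Proof of Theorem 1(a) and the upper bound in (d)** Fix a finitely supported prior. In rounds $j=j_0,j_0-1,\dots,1$, apply Lemma 6 to the current posterior with parameter $c4^{-j}m$. For small $c$ the total number of measurements is at most $m$. Each design depends on the posterior only through its sequence of bands, which has countably many possible values, so the rule is measurable.

Let $v_j$ be the expected posterior variance after round $j$. By Lemma 6, (5), and the tower property,

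$$
v_j\le v_{j+1}/8+C4^j\,\mathbb E\rho_m(\theta)^2,\qquad v_{j_0+1}\le1.
$$

Hence $v_1\le8^{-j_0}+C\,\mathbb E\rho_m(\theta)^2$. By Lemma 1, $\xi:=\min_K\rho_m^2$ is positive. For large $j_0$, the final posterior mean therefore has Bayes risk at most $C_0\,\mathbb E\rho_m(\theta)^2$, with $C_0$ universal.

Now restrict to procedures with outputs in $[0,1]^n$, and let $K_0\subseteq K$ be finite. Randomization makes the set of risk vectors on $K_0$ convex. Apply the minimax theorem to the payoff "risk at $\mu$ minus $C_0\rho_m(\mu)^2$". It gives one procedure whose risk is at most $C_0\rho_m(\mu)^2+\xi$ at every $\mu\in K_0$.

The laws of a transcript under $\mu$ and $\mu'$ are within $m\|\mu-\mu'\|_\infty$ in total variation. The risks of all these procedures are therefore equicontinuous, and $\rho_m$ is continuous. If $K_0$ is a sufficiently fine net, the risk is at most $C_0\rho_m(\mu)^2+2\xi\le(C_0+2)\rho_m(\mu)^2$ on all of $K$. This proves (a).

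The upper bound in (d) follows because $\rho_m(\mu)^2\le\sup_IU_m(I)$. ■

### 4.4 Aside: general convex sets

Program (2) makes sense for any convex $K$, and [1] considers it in that generality. There the oracle cannot be matched, even in the worst case over all of $K$.

**Theorem 2** *For every $A\ge1$ there is a constant $C_A$ such that the following holds for infinitely many $n$, with uniform weights. There are a polytope $K\subseteq[0,1]^n$ and an $\epsilon>0$ such that $\epsilon_m^*(\nu)\le\epsilon$ for all $\nu\in K$ once $m\ge C_An^{1/3}$. Yet every procedure with budget at most $n^{2/3}/C_A$ has risk at least $A\epsilon^2$ somewhere in $K$.*

The construction uses the polynomial codes of [13] to store information that is cheap to check but expensive to locate, in the spirit of [2].

**Proof** Fix $h\le1/(144A)$ with $1/h$ an integer. Let $Q$ be a large prime and $L=\lfloor hQ\rfloor$. For a string $v\in\mathbb F_Q^t$, let $\phi_v(z)=\sum_{s\le t}v_sz^{s-1}$. To each $\pi\in\mathbb F_Q^L$ assign a binary vector with three parts:

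- the *symbol* coordinates $\mathbf 1\{\pi_t=b\}$, for $t\le L$ and $b\in\mathbb F_Q$;
- the *code* coordinates $\mathbf 1\{\phi_{\pi_1\dots\pi_t}(z)=b\}$, for $t\le L$ and $z,b\in\mathbb F_Q$;
- $Q$ further copies of the code coordinates with $t=L$.

Let $K$ be the convex hull of these vectors, so that $Q^3\le n\le3Q^3$. Distances in this proof are unweighted.

*The oracle.* Write $\nu\in K$ as a mixture of strings, and let $P(v)$ be the mass of the strings with prefix $v$. The *signature* of a prefix $v$ of length $t$ consists of the $Q$ code coordinates $(t,z,\phi_v(z))$. Distinct polynomials of degree below $L$ agree at fewer than $hQ$ points. So the average of $\nu$ over this signature lies in $[P(v),P(v)+h]$.

Call $v$ *heavy* if $P(v)\ge h$. The heavy prefixes form a tree with at most $1/h$ leaves. Split the tree into at most $1/h$ disjoint downward paths, and split these according to $\lfloor P(v)/h\rfloor$. This gives at most $h^{-2}$ segments, on each of which $P$ varies by less than $h$.

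For each segment, select the signatures of its top and bottom. If its bottom $v$ has length $t<L$, also select all symbol coordinates at position $t+1$. Select as well the signatures of the at most $1/h$ children $vb$ whose symbol coordinate in $\nu$ is at least $h$. Put $\tau_i=h^{-2}$ on the selected coordinates and zero elsewhere. The total is $O(h^{-5}Q)$.

Let $y\in K\cap(\nu+V(\tau))$ have mixture weights $P'$. Then $|P'(v)-P(v)|\le2h$ for the empty prefix and for every $v$ whose signature was selected. This includes every heavy string of full length. For any other string $\pi$, we have $P(\pi)<h$. Let $v$ be its longest heavy prefix and $b$ its next symbol.

- If $v$ is not the bottom of its segment, then $\pi$ extends the top but not the bottom. So $P'(\pi)\le P'(\text{top})-P'(\text{bottom})\le5h$.
- If $v$ is the bottom and the symbol coordinate of $b$ in $\nu$ is below $h$, then $P'(\pi)\le2h$.
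- Otherwise the signature of $vb$ was selected, and $P'(\pi)\le P'(vb)\le3h$.

Thus $\|P'-P\|_\infty\le5h$ on full strings. The squared distance between $y$ and $\nu$ on the third part is at most

$$
Q^2\big(\|P'-P\|_2^2+h\|P'-P\|_1^2\big)\le14hQ^2.
$$

The first two parts consist of $L+LQ$ probability vectors and contribute at most $4hQ^2$. So $\epsilon^2=18hQ^2/n$ is feasible in (2).

*Procedures.* Distinct strings give vectors at least $Q$ apart. A procedure with risk below $A\epsilon^2\le Q^2/(8n)$ therefore identifies each $\pi$ with probability at least $1/2$. We may give it noiseless measurements, each of which tests whether $\pi$ lies in an affine hyperplane.

Fix its randomness so that it identifies at least $Q^L/2$ strings. Omit any test whose answer is forced to be 1 by earlier answers of 1. Each remaining 1 lowers the dimension of an affine subspace containing $\pi$, so a transcript has at most $L$ ones. Assuming $m\ge L$, as we may, there are at most $(em/L)^L$ transcripts. Hence $m\ge LQ/(2e)$. ■

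## 5 Measuring a single forgetting function

Let $K$ consist of the non-increasing vectors with entries in a fixed closed subinterval of $[0,1]$ of length at least $\frac12$. For a partition $\mathcal J$ of $[n]$ into intervals, let $\mu_{\mathcal J}$ replace $\mu$ by its weighted mean on each piece, and let $S(\mathcal J)=\sum_{J\in\mathcal J}\sqrt{p(J)}$.

**Theorem 3** *For every $\mu\in K$ and $m\ge1$, we have $c\,\Pi\le\rho_m(\mu)^2\le C\,\Pi$, where*

$$
\Pi=\min_{\mathcal J}\Big\{\|\mu-\mu_{\mathcal J}\|^2+\frac{S(\mathcal J)^2}m\Big\}.
$$

The second term is the variance obtained by an experimenter who is told the partition and divides the trials optimally among its pieces. For a function with $k$ steps it is at most $k/m$. With one trial at each of $m$ evenly weighted points, the minimax risk for $k\ge2$ steps is instead of order $k\log\log(16m/k)/m$ [10].

The gain can also be polynomial. Suppose that, on a fine grid, $\mu$ falls linearly within an unknown window of weight $m^{-1/3}$ and is constant elsewhere. Splitting the window into about $m^{1/3}$ pieces gives $\Pi=O(1/m)$. Uniform sampling puts only $m^{2/3}$ trials in the window, and the classical cube-root rate then gives risk of order $m^{-7/9}$.

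**Proof** *Upper bound.* Fix a partition $\mathcal J$ and a band $I$. Put $g=\mu_{\mathcal J}$, $S=S(\mathcal J)$, and $\zeta^2=\kappa/18$. For each layer $k$, with $t=2^{-k}$, define the cells

$$
E_{J,k}=\{i\in J\cap B_k:|l_i-g_i|\le t/\zeta\}.
$$

Outside the cells, approximate members of $I$ by $l$. There $w_i\le\zeta|l_i-g_i|$, so the squared error is at most $\zeta^2D(I,g)^2$.

On a cell, members of $I$ are monotonic with values in an interval of length $3t/\zeta$. Monotonic functions into $[0,1]$ have $L_2$ entropy at most $C/\epsilon$ under every probability measure [19, Theorem 2.7.5]. So $C/\zeta^2$ bits give squared error $\zeta^2t^2p(E_{J,k})$. These errors sum to at most $4\zeta^2\|w\|^2\le8\zeta^2D(I,g)^2$.

Given $\lambda>0$, spend these bits only on cells with $t^4p(E_{J,k})>\lambda$, and use $l$ on the others. An unencoded cell has squared error at most $\min\{t^2p(J),\lambda/t^2\}$. Summed over $k$, this is at most $3\sqrt{\lambda p(J)}$. An encoded cell has $4^k<\sqrt{p(J)/\lambda}$, so the total cost in (3) is at most $CS/\sqrt\lambda$.

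Choose $\lambda$ to make this cost bound equal to $m$. Then

$$
U_m(I)\le9\zeta^2D(I,g)^2+CS^2/m\le\kappa D(I,\mu)^2+2\kappa\|\mu-g\|^2+CS^2/m.
$$

*Lower bound.* Let $\lambda=\gamma\Pi/m$ for a small universal $\gamma\le1/32$. Since $\Pi\le2$, we have $\lambda\le1$. Let $\mathcal J$ minimize $\|\mu-\mu_{\mathcal J}\|^2+\sqrt\lambda\,S(\mathcal J)$. Write $g_J$ for the mean on $J$, and put

$$
x=\sqrt\lambda\,S(\mathcal J),\qquad t_J=(\lambda/p(J))^{1/4}.
$$

Suppose that $i\in J$ and $\mu_i>g_J$. Let $s_i$ be the weight of $J$ up to and including $i$. Splitting $J$ after $i$ reduces the squared error by at least $s_i(\mu_i-g_J)^2$ and increases $S$ by at most $\sqrt{s_i}$. Optimality therefore gives $(\mu_i-g_J)^2\le\sqrt{\lambda/s_i}$.

Since $\sum_{i\in J}p_i/\sqrt{s_i}\le2\sqrt{p(J)}$, this bound and its mirror image give $\|\mu-\mu_{\mathcal J}\|^2\le4x$. Hence $\Pi\le4x+x^2/(\gamma\Pi)$, and so

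$$
x\ge\sqrt{\gamma/2}\;\Pi,\qquad\lambda m\le\sqrt{2\gamma}\;x. \tag{10}
$$

Next consider adjacent pieces $J$ and $J'$, and let $s$ be the smaller of their weights. Merging them increases the squared error by at most $s(g_J-g_{J'})^2$ and reduces $S$ by at least $\sqrt s/2$. Thus $|g_J-g_{J'}|\ge\max(t_J,t_{J'})/\sqrt2$. In particular $t_J\le\sqrt2$, which also holds when there is only one piece.

We can therefore choose disjoint intervals of lengths $t_J/4$, inside the permitted range, that contain the respective values $g_J$. Their endpoints define a band $I$ containing every step function with levels in these intervals. It satisfies $D(I,\mu)^2\le17x$.

If layer $k$ consists of $n_k$ pieces, then on $B_k$ the band contains a Euclidean cube of dimension $n_k$ and side $\sigma=2^k\sqrt\lambda/16$. Comparing volumes gives $H_k(\sigma\sqrt{n_k}/10)\ge n_k$. Every radius therefore satisfies

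$$
\epsilon_k^2+\lambda4^kH_k(\epsilon_k)\ge c\lambda4^kn_k.
$$

Since $\sum_k\lambda4^kn_k\ge\sum_J\lambda/t_J^2=x$, we get $U_m(I)\ge cx-\lambda m$, with $c$ independent of $\gamma$ and $\kappa$. For small $\gamma$ and $\kappa$, (10) gives $\rho_m(\mu)^2\ge cx/2$, which is at least a universal multiple of $\Pi$. ■

## 6 Discussion

Under difference constraints, the accuracy of adaptive sampling is set by the number of bits to be learned and the price of each bit in trials. Two closure properties are responsible. Closure under maxima and minima reduces rare deviations to common ones. Invariance of the constraints under adding constants lets different scales vary independently. Theorem 2 shows that convexity cannot replace these properties.

The results have three limits. First, the procedure uses covering sets and a minimax argument, and we do not claim that it is computationally efficient. Second, its optimality is local minimax: it is compared with other procedures, and with the oracle, over a neighborhood of $\mu$ rather than at $\mu$ alone. Third, the forgetting functions of [1] are also assumed to be convex in time, which is not a difference constraint. The upper bound of Theorem 3 applies to those functions but does not exploit that assumption.
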